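# A Fixed-Point Subgradient Method with the Optimal Rate for Every Unknown Delay Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of nonsmooth convex functions over the fixed-point set of a firmly nonexpansive operator. Each function belongs to a worker, and the workers send delayed subgradients to a server in an arbitrary order. We present one deterministic method that has no advance information about the order, the delays or the number of iterations. For every delay sequence and at every iteration, its objective gap and fixed-point residual are within an absolute constant factor of the best error guaranteed by any method designed for that sequence. The factor does not depend on the number of workers or on their Lipschitz constants. The delays may be unbounded and may depend on the iterates. We prove the same result for approximate subgradients. As consequences, we obtain a rate in terms of the mean delay of each worker, and convergence without boundedness assumptions on the delays or the iterates.

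**Key words:** Asynchronous Optimization, Delay, Firmly Nonexpansive Operator, Minimax Optimality, Subgradient Method.

**MSC Classification:** 47J25; 68W27; 90C25; 90C60.

## 1 Introduction

This paper concerns the problem

$$
\text{minimize } f(x):=\sum_{j=1}^m f_j(x)\qquad\text{subject to } x\in\operatorname{Fix}(T), \tag{1}
$$

where each $f_j:\mathbb R^d\to\mathbb R$ is convex and $T:\mathbb R^d\to\mathbb R^d$ is firmly nonexpansive. The optimal value is written $f^*$. A server can evaluate $T$, but only worker $j$ can compute subgradients of $f_j$. A nonempty intersection $\bigcap_j\operatorname{Fix}(T_j)$ is covered by taking $T=\frac1m\sum_jT_j$.

For smooth strongly convex objectives, Yamada [20] solved such problems by the *hybrid steepest descent method*, which avoids projecting onto $\operatorname{Fix}(T)$. Iiduka [7] treated nonsmooth sums by a *parallel subgradient method*. Recently, Pankoon, Nimana and Cho [14] allowed the workers to use stale subgradients:

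$$
x_{k+1}=\frac1m\sum_{j=1}^m\Big(T_jx_k-\alpha_k\widetilde\nabla f_j(T_jx_{k-\tau^j_k})\Big). \tag{2}
$$

Assuming bounded delays and bounded iterates, they proved that a subsequence converges to a solution. They also bounded the best function value, under a step-size restriction involving the largest delay. This leaves open how well one can do with the delays that actually occur, when these are not known beforehand.

When all workers share one objective, much is known. There are guarantees for arbitrary delays [9], for the mean delay [3] and for quantiles of the delay [1]. In that setting a slow worker can be ignored, which is not possible in (1).

For different local functions, asynchronous subgradient methods go back to Nedić, Bertsekas and Borkar [11]. Unbounded delays are allowed in [10] for smooth local functions and in [8] for level bundle methods. Optimal time complexities for stochastic oracles are studied in [17], where the method for different local functions hears from every worker before each step. Lower bounds for finite sums, for prescribed dependency graphs and for cyclic participation appear in [18], [19] and [6].

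The difficulty in (1) is that the best use of a subgradient depends on the future. It matters whether its worker is about to disappear, and which other computations will overlap with it. Waiting for all workers avoids these questions, but can lose a factor of order $\sqrt m$ (Remark 6.4).

We show that knowing the future is worth only a constant factor. Let $\mathcal E_N$ be the smallest worst-case error after $N$ subgradients among deterministic methods that are told the whole delay sequence in advance. We propose the *fixed-point priced subgradient method* (FPSM, for short), which has no such information. Its outputs satisfy

$$
\operatorname{err}(\hat x_N)\le 6\cdot10^4\,\mathcal E_N\qquad\text{for every delay sequence and every }N, \tag{3}
$$

where err measures both the objective gap and the residual $\|x-Tx\|$. To our knowledge, no earlier method has this property for nonsmooth local functions. We have not tried to optimize the constant.

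The method assigns each worker a *price*, which grows while that worker is underrepresented and determines how stale its subgradients may be. If the method progresses slowly, its prices show that the delay sequence is hard for every method.

Several ingredients are borrowed. We use dual averaging [13], the separating functions of projective splitting [4], adaptive regularization as in [5], and a distance test for stale information as in [3]. The prices resemble queue lengths in max-weight scheduling [16], and one step resembles the averaging in Lookahead [21]. The lower bound uses the resisting-oracle technique of [12, 18, 19].

Section 2 fixes the model. Section 3 presents the FPSM and its error bound. Section 4 proves the matching lower bound, and hence (3). Section 5 treats approximate subgradients, Section 6 evaluates the bound for particular delays, and Section 7 concludes.

## 2 Preliminaries

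An operator $T$ is *firmly nonexpansive* if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$. Metric projections onto closed convex sets have this property. We write $F:=I-T$ and use two standard facts.

**Fact 2.1** ([2, Section 2.2]). *Let $T$ be firmly nonexpansive.*

1. *$F$ is nonexpansive, and $\langle Fx-Fy,Tx-Ty\rangle\ge0$ for all $x,y$.*
2. *$\langle Fx,Tx-z\rangle\ge0$ for all $x$ and all $z\in\operatorname{Fix}(T)$.*

**Fact 2.2** ([15]). *For a continuous convex–concave function on a product of two nonempty compact convex sets, the minimum and the maximum can be interchanged.*

**Assumption 2.3.** *A point $x^\circ$ and positive numbers $R,L_1,\dots,L_m$ are given. Problem (1) has a solution $x^*$ with $\|x^*-x^\circ\|\le R$. Every subgradient of $f_j$ on the ball $\|x-x^\circ\|\le2R$ has norm at most $L_j$.*

Such numbers exist whenever (1) has a solution. We put $L:=\sum_jL_j$ and

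$$
\operatorname{err}(x):=\max\{f(x)-f^*,\ L\|x-Tx\|\}.
$$

A *schedule* is a sequence $(j_n,\tau_n)_{n\ge0}$ with $1\le j_n\le m$ and $0\le\tau_n\le n$. In iteration $n$, the server issues a point $x_n$. It then receives $j_n$, $\tau_n$ and

$$
g_n\in\partial f_{j_n}(x_{n-\tau_n}).
$$

Simultaneous answers are listed consecutively.

Fix $N$. An *informed method* is a deterministic method that knows $N$, the schedule and the whole operator $T$. For each $n<N$, it chooses a separate point $u_n\in\mathbb R^d$ at time $n-\tau_n$, using the answers with indices below $n-\tau_n$. Answer $n$ consists of $f_{j_n}(u_n)$ and a subgradient there. At time $N$ the method returns a point. We let $\mathcal E_N$ be the supremum over $d$ of the best worst-case value of err for informed methods. The worst case is over the instances satisfying Assumption 2.3 and the choices of subgradients.

We next attach an explicit number to the schedule. Let $\Delta_N$ be the set of probability vectors on $\{0,\dots,N\}$. Put $I_n:=\{n-\tau_n,\dots,n\}$ for $n<N$ and $I_N:=\{N\}$, and write $\gamma(I):=\sum_{i\in I}\gamma_i$. For $\pi\in\Delta_N$, let

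$$
b_{j,n}:=\sum_{i<n}\pi_i\Big(\frac{L_j}{L}-\mathbf 1_{\{j_i=j\}}\Big),
$$

and define

$$
\mathcal C_N:=LR\min_{\pi\in\Delta_N}\max_{\gamma\in\Delta_N}\left[\sum_{n=0}^N\pi_n\sqrt{\gamma(I_n)}+\sum_{j=1}^m\Big(\sum_{n=0}^N\gamma_nb_{j,n}^2\Big)^{1/2}\right]. \tag{4}
$$

Here $\pi$ weights the answers in hindsight. The first sum measures their overlap in time, and the second measures the imbalance between the workers. The choice $\pi_N=1$ gives $\mathcal C_N\le LR$.

In the algorithm, Lemmas 3.2–3.5 and all proofs, we translate and rescale so that

$$
x^\circ=0,\qquad R=L=1.
$$

This preserves firm nonexpansiveness and divides err, $\mathcal E_N$ and $\mathcal C_N$ by $LR$.

## 3 The FPSM and Convergence Results

The method runs in *stages*, each with a parameter $\varepsilon$. It works on the set

$$
\Omega:=\{(x,\lambda_1,\dots,\lambda_m):\ \|x\|\le2,\ \|\lambda_j\|\le L_j\text{ for all }j\}.
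$$

Answer $n$ and an evaluation of $T$ at $v$ give, respectively, the functions

$$
\psi_n(x,\lambda):=\langle g_n-\lambda_{j_n},\,x-x_{n-\tau_n}\rangle,\qquad
\chi_v(x,\lambda):=\frac1\varepsilon\langle Fv,x-Tv\rangle+\Big\langle\sum_j\lambda_j,\,x-v\Big\rangle .
$$

A *model* is a formal combination $\varphi=\sum_i\alpha_i\psi_i+\sum_l\theta_l\chi_{v_l}$ with nonnegative coefficients. Its *weight*, *lags* and *mean point* are

$$
\sigma:=\sum_l\theta_l,\qquad \delta_j:=\sigma-\sum_{i:\,j_i=j}\alpha_i,\qquad \bar v:=\frac1\sigma\sum_l\theta_lv_l .
$$

The method keeps a model, a counter $t$ and numbers $V_1,\dots,V_m$. **Whenever the model changes within a stage, $V_j$ is increased by the absolute change of $\delta_j^3$.** Thus $V_j\ge\delta_j^3$. The *price* of worker $j$ is

$$
p_j:=\frac{L_j\delta_j^2}{\sqrt{V_j}}\qquad(p_j:=0\text{ if }V_j=0).
$$

The *center* is the $x$-component of a minimizer over $\Omega$ of

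$$
\Phi(x,\lambda):=\varphi(x,\lambda)+\varepsilon\|x\|^2+\sum_j\frac{\sqrt{V_j}}{2L_j}\|\lambda_j\|^2 .
$$

---

**Algorithm 1: Fixed-Point Priced Subgradient Method (FPSM)**

**Initialization.** Set $\varepsilon=1/48$, $\hat x=0$, $\varphi=0$, $V_1=\dots=V_m=0$, $t=0$ and $n=0$.

**Step 1.** While $\sum_jp_j<\varepsilon$ and $t\le8\varepsilon$, do the following. Let $v$ be the center. Add $\theta\chi_v$ to $\varphi$, with the largest $\theta\in(0,\varepsilon^2]$ that leaves $\sum_jp_j\le\varepsilon$. Add $2\varepsilon\theta$ to $t$.

**Step 2.** If $t>8\varepsilon$, end the stage: set $\hat x:=\bar v$, halve $\varepsilon$, reset $\varphi$, $t$ and all $V_j$ to zero, and return to Step 1.

**Step 3.** Issue the center as $x_n$. Set $\hat x_n:=\hat x$, $\varphi_n:=\varphi$ and $t_n:=t$.

**Step 4.** Receive $j=j_n$, $\tau_n$ and $g_n$. Put $\rho:=p_j/L_j$ and $r:=\|x_n-x_{n-\tau_n}\|$.

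- **(a)** If $r\le\rho$, put $\alpha:=\min\{\delta_j,\varepsilon\rho/L_j\}$. Add $2\alpha p_j$ to $t$, and then add $\alpha\psi_n$ to $\varphi$.
- **(b)** If $r>\rho$, the point $x_{n-\tau_n}$ was issued in the current stage, and $t_n-t_{n-\tau_n}\le\varepsilon r^2/12$, set $\varphi:=\frac12(\varphi_n+\varphi_{n-\tau_n})$ and add $\varepsilon r^2/12$ to $t$.
- **(c)** Otherwise, change nothing.

**Update.** Increase $n$ by one and return to Step 1.

---

**Remark 3.1.**

1. The purely quadratic part of $\Phi$ satisfies
$$
\varepsilon\|x\|^2+\sum_j\Big(\delta_j\langle\lambda_j,x\rangle+\frac{\sqrt{V_j}}{2L_j}\|\lambda_j\|^2\Big)\ge\Big(\varepsilon-\frac12\sum_jp_j\Big)\|x\|^2 .
$$
If $\sum_jp_j\le\varepsilon$, the optimality condition therefore shows that the center $c$ is unique and
$$
\Phi(x,\lambda)\ge\min_\Omega\Phi+\frac\varepsilon2\|x-c\|^2\quad\text{on }\Omega. \tag{5}
$$
2. Finding the center needs no oracle calls, and we assume it is done exactly. Minimizing first in $\lambda$ and then in $x$ takes $m+1$ projections onto balls and is a $\frac12$-contraction in $x$. A model can be stored in $O(m)$ vectors.
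3. In Step 1, the prices are continuous and increasing in $\theta$, because $s^4/(V_j-\delta_j^3+s^3)$ increases with $s$. Each pass either has $\theta=\varepsilon^2$ or ends the loop. At the start of a stage, one pass with $\theta=\varepsilon^2$ gives $p_j=L_j\varepsilon$. Hence the method is well defined, every stage issues a point, and Step 3 is always reached with $\sum_jp_j=\varepsilon$ and $t\le8\varepsilon$.
4. A stage has at most $4\varepsilon^{-2}+1$ passes with $\theta=\varepsilon^2$. If $x_N$ is issued with parameter $\varepsilon$, at most $N+6\varepsilon^{-2}$ evaluations of $T$ have been made by then.

The analysis rests on the following invariant.

**Lemma 3.2.** *Put*

$$
B:=\sum_jL_j\sqrt{V_j},\qquad P:=\sum_j\delta_jp_j,\qquad H:=\min_\Omega\Phi+24\varepsilon\sigma-7P .
$$

*Throughout each stage, the following statements hold:*

1. *$\delta_j\ge0$ for all $j$, $\sum_jp_j\le\varepsilon$ and $2\varepsilon\sigma\le t$;*
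2. *$t-B$ is nonnegative and nondecreasing;*
3. *$H\ge t$.*

*Proof.* The statements hold at the start of a stage. We check each change of the model, marking new values with $+$. Increasing $V_j$ can only increase $\Phi$.

*Step 1.* Statement 1 is preserved by construction. Put $\ell:=\|x-v\|$. On $\Omega$,

$$
\chi_v\ge\frac{\|Fv\|^2-\|Fv\|\ell}{\varepsilon}-\ell\ge-\frac{\ell^2}{4\varepsilon}-\ell .
$$

By (5) and $\theta\le\varepsilon^2$,

$$
\Phi^+\ge\min\Phi+\frac\varepsilon4\ell^2-\theta\ell\ge\min\Phi-\frac{\theta^2}{\varepsilon}\ge\min\Phi-\varepsilon\theta .
$$

As the new coefficient grows from $0$ to $\theta$, each $V_j$ grows at rate $3\delta_j^2$. So $B$ grows at rate $\frac32\sum_jp_j\le\frac32\varepsilon$, and $P$ grows at rate at most $3\varepsilon$. Hence $B^+-B\le2\varepsilon\theta$ and $H^+-H\ge(-1+24-21)\varepsilon\theta=2\varepsilon\theta$.

*Step 4(a).* Only the lag of worker $j$ changes, to $\delta_j-\alpha\ge0$. Its price does not increase, so statement 1 is preserved and $P^+\le P-\alpha p_j$. Since $V_j^+-V_j\le3\alpha\delta_j^2$, we have $B^+-B\le\frac32\alpha p_j$. With $\ell:=\|x-x_n\|$, we have $\psi_n\ge-2L_j(\ell+\rho)$ on $\Omega$. Thus (5) gives

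$$
\min\Phi^+\ge\min\Phi-\frac{2L_j^2\alpha^2}{\varepsilon}-2L_j\alpha\rho\ge\min\Phi-4\alpha p_j .
$$

Consequently,

$$
H^+-H\ge3\alpha p_j, \tag{6}
$$

while $t$ increases by $2\alpha p_j$.

*Step 4(b).* Let primes denote values at the moment when $x_{n-\tau_n}$ was issued. Since $\delta_j^+$ lies between $\delta_j$ and $\delta_j'$,

$$
V_j^+-V_j\le|\delta_j^3-(\delta_j')^3|\le V_j-V_j' .
$$

Concavity of the square root and statement 2 now give

$$
B^+-B\le B-B'\le t-t'\le\varepsilon r^2/12 .
$$

We have $V_j^+\ge V_j\ge V_j'$. By convexity of $\delta^2$ and $\delta^3$ for $\delta\ge0$, it follows that $p_j^+\le\frac12(p_j+p_j')$ and $P^+\le\frac12(P+P')$. Also $\sigma^+=\frac12(\sigma+\sigma')$, so statement 1 is preserved.

Finally, $\Phi^+\ge\frac12(\Phi+\Phi')$. Apply (5) to both terms and use $\|x-x_n\|^2+\|x-x_{n-\tau_n}\|^2\ge r^2/2$. This yields

$$
H^+\ge\frac{H+H'}2+\frac{\varepsilon r^2}8\ge t-\frac{\varepsilon r^2}{24}+\frac{\varepsilon r^2}8=t^+ .\qquad∎
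$$

### 3.1 Accuracy at the End of a Stage

We first show that the test in Step 2 certifies both optimality and feasibility.

**Lemma 3.3.** *When a stage with parameter $\varepsilon$ ends, $\operatorname{err}(\bar v)\le24\varepsilon$. Consequently, $\operatorname{err}(\hat x_n)\le48\varepsilon$ whenever $x_n$ is issued with parameter $\varepsilon$.*

*Proof.* After the first pass of Step 1, all models of the stage have $\sigma>0$. Take $\lambda_j\in\partial f_j(\bar v)$ and $\|z\|\le2$. Since $B\le t$ and $t>8\varepsilon$, Lemma 3.2 gives

$$
\varphi(z,\lambda)+24\varepsilon\sigma\ge t-4\varepsilon-B/2>0 .
$$

If $j_i=j$, the subgradient inequalities at $x_{i-\tau_i}$ and $\bar v$ give

$$
\psi_i(z,\lambda)\le f_j(z)-f_j(\bar v)-\langle\lambda_j,z-\bar v\rangle. \tag{7}
$$

The right-hand side is nonnegative, and $\sum_{i:j_i=j}\alpha_i\le\sigma$. Summing, we obtain

$$
f(\bar v)-f(z)+\frac{G(z)}\varepsilon\le24\varepsilon,\qquad G(z):=\frac1\sigma\sum_l\theta_l\langle Fv_l,Tv_l-z\rangle. \tag{8}
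$$

By Fact 2.1(2), $G(x^*)\ge0$. Hence $f(\bar v)-f^*\le24\varepsilon$.

Put $\bar F:=\sigma^{-1}\sum_l\theta_lFv_l$. If $\bar F\ne0$, take $z=x^*-\bar F/\|\bar F\|$. Then $G(z)\ge\|\bar F\|$ and $f(z)-f(\bar v)\le4$. So (8) gives $\|\bar F\|\le\varepsilon(4+24\varepsilon)\le5\varepsilon$.

By Fact 2.1(1),

$$
\langle Fv_l,Tv_l-\bar v\rangle\ge\langle F\bar v,Tv_l-T\bar v\rangle-\langle Fv_l,F\bar v\rangle .
$$

Averaging gives $G(\bar v)\ge\|F\bar v\|^2-2\langle\bar F,F\bar v\rangle$. Thus (8) with $z=\bar v$ yields $\|F\bar v\|^2-10\varepsilon\|F\bar v\|\le24\varepsilon^2$, so that $\|F\bar v\|\le12\varepsilon$.

The last assertion follows from the preceding stage, or from $\operatorname{err}(0)\le1$ in the first stage. ∎

### 3.2 Convergence Rate for an Arbitrary Schedule

It remains to show that stages end quickly enough. Fix $N$ and a stage with parameter $\varepsilon$. Let $x_{n_1},\dots,x_{n_2}$ be the points with index at most $N$ issued in it. We sample the prices as follows.

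- For $n_1\le n\le n_2$, let $p_{j,2n}$ be the price when $x_n$ is issued.
- For $n_1\le n<n_2$, let $p_{j,2n+1}$ be the price just after Step 4 in case (a), and let it equal $p_{j,2n}$ in the other cases.
- For all other integers $s$, let $p_{j,s}:=0$.

Put $W_j:=\sum_s\big(p_{j,s}^{3/2}-p_{j,s-1}^{3/2}\big)_+$. The next lemma says that a worker's price is small when it answers, and that prices do not oscillate much.

**Lemma 3.4.** *The sampled prices have the following properties:*

1. *there is $\gamma\in\Delta_N$ with $p_{j_n,2n+1}\le10L_{j_n}\sqrt{\gamma(I_n)}$ for all $n<N$;*
2. *$\sum_jW_j^2/L_j^2\le128\varepsilon$.*

*Proof.* Since $t_{n_2}\le8\varepsilon$, we can choose $\gamma\in\Delta_N$ with

$$
\gamma_n\ge\frac{12(t_{n+1}-t_n)}{100\,\varepsilon}\quad(n_1\le n<n_2),\qquad \gamma_{n_1-1}\ge\frac4{100}\quad(\text{if }n_1\ge1).
$$

Let $n_1\le n<n_2$, and let $j$ and $\rho$ be as in Step 4. We always have $p_{j,2n+1}\le L_j\rho$.

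If $n-\tau_n<n_1$, then $n_1-1\in I_n$. Statement 1 then holds because $\rho\le\sqrt{\delta_j}\le\sqrt\sigma\le2$. If case (a) occurs with $\alpha=\delta_j$, then $p_{j,2n+1}=0$. In all remaining cases,

$$
t_{n+1}-t_{n-\tau_n}\ge\varepsilon\rho^2/12 .
$$

Indeed, case (a) adds $2\varepsilon\rho^2$ to $t$, case (b) adds $\varepsilon r^2/12$ with $r>\rho$, and in case (c) the test in (b) has failed. Hence $\gamma(I_n)\ge\rho^2/100$, which proves statement 1.

Next, $p_j^{3/2}=L_j^{3/2}\delta_j^3/V_j^{3/4}$. One change of the model increases this by at most

$$
L_j^{3/2}\frac{V_j^+-V_j}{(V_j^+)^{3/4}}\le4L_j^{3/2}\big((V_j^+)^{1/4}-V_j^{1/4}\big).
$$

Sum from the start of the stage until $x_{n_2}$ is issued. This gives $W_j^2/L_j^2\le16L_j\sqrt{V_j}$, and statement 2 follows from $B\le t_{n_2}\le8\varepsilon$. ∎

We now compare the prices with arbitrary weights chosen in hindsight.

**Lemma 3.5.** *Let $\pi\in\Delta_N$ and $\beta_j:=\big(\sum_n\pi_n(|b_{j,n}|+L_j\pi_n)^2\big)^{1/2}$. Then, for each $j$,*

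$$
\sum_{n=0}^N\pi_np_{j,2n}\le\frac1{L_j}\sum_{n<N:\,j_n=j}\pi_np_{j,2n+1}+\frac73\Big(\frac{\beta_jW_j}{L_j}\Big)^{2/3}.
$$

*Proof.* We may assume $W_j>0$. Fix $\kappa>0$. For $h>0$, the set $\{s:p_{j,s}>h\}$ consists of $k(h)$ maximal intervals of integers, where $k(h)=\#\{s:p_{j,s-1}\le h<p_{j,s}\}$. Therefore

$$
\int_0^\infty\sqrt h\,k(h)\,dh=\frac23W_j .
$$

Call $n$ *good* if $|b_{j,n}|+L_j\pi_n\le\kappa\sqrt h$, and *bad* otherwise. Consider one of the intervals. Let $n'\le n''$ be the first and last good indices $n$ with $2n$ in it, if there are any. The definition of $b_{j,n}$ gives

$$
L_j\sum_{n=n'}^{n''}\pi_n=L_j\pi_{n''}+b_{j,n''}-b_{j,n'}+\sum_{\substack{n'\le n<n''\\ j_n=j}}\pi_n\le2\kappa\sqrt h+\sum_{\substack{n'\le n<n''\\ j_n=j}}\pi_n .
$$

For each $n$ in the last sum, $2n+1$ lies in the same interval. Summing over the intervals,

$$
\sum_{n:\,p_{j,2n}>h}\pi_n\le\sum_{n\text{ bad}}\pi_n+\frac{2\kappa\sqrt h\,k(h)}{L_j}+\frac1{L_j}\sum_{\substack{n<N:\ j_n=j\\ p_{j,2n+1}>h}}\pi_n .
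$$

Integrate over $h>0$. The first two terms on the right contribute $\beta_j^2/\kappa^2+4\kappa W_j/(3L_j)$. The choice $\kappa^3=\beta_j^2L_j/W_j$ gives the claim. ∎

These lemmas give the main convergence result.

**Theorem 3.6.** *Suppose that Assumption 2.3 holds. For every schedule and every $N$, the FPSM satisfies*

$$
\operatorname{err}(\hat x_N)\le2\cdot10^4\,\mathcal C_N .
$$

*Proof.* Let $\pi$ attain the minimum in (4). Taking $\gamma$ to be a point mass shows that $\pi_n\le\mathcal C_N$ for all $n$. Taking $\gamma=\pi$ and using the triangle inequality then gives $\sum_j\beta_j\le2\mathcal C_N$.

For a stage with parameter $\varepsilon$, sum Lemma 3.5 over $j$. Since $\sum_jp_{j,2n}=\varepsilon$ for $n_1\le n\le n_2$, Lemma 3.4 and Hölder's inequality give

$$
\varepsilon\sum_{n=n_1}^{n_2}\pi_n\le10\,\mathcal C_N+\frac73(2\mathcal C_N)^{2/3}(128\varepsilon)^{1/3}=10\,\mathcal C_N+\frac{56}3\,\mathcal C_N^{2/3}\varepsilon^{1/3}. \tag{9}
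$$

Now let $\varepsilon$ be the parameter with which $x_N$ is issued, and put $q:=\mathcal C_N/\varepsilon$. The earlier parameters are $2\varepsilon,4\varepsilon,\dots$, and the stages partition $\{0,\dots,N\}$. Divide each inequality (9) by its parameter and sum. This yields

$$
1\le20q+\frac{56}{3(1-2^{-2/3})}q^{2/3}\le20q+51q^{2/3}.
$$

Hence $q>1/400$. By Lemma 3.3, $\operatorname{err}(\hat x_N)\le48\varepsilon\le19200\,\mathcal C_N$. ∎

The proof concerns a single run. It therefore remains valid when the schedule is chosen in response to the iterates.

## 4 Comparison with Informed Methods

We now show that advance knowledge of the schedule cannot improve the order of this bound.

**Theorem 4.1.** *For every schedule, every $N$, every $d\ge2N+2$ and every informed method, there is an instance satisfying Assumption 2.3 on which the output $\hat x$ satisfies $f(\hat x)-f^*\ge\mathcal C_N/3$. One can take $T$ to be the projection onto the ball $\|x-x^\circ\|\le R$.*

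*Proof.* Consider the pairs $(\gamma,\zeta)$ with $\gamma\in\Delta_N$ and $\zeta_{j,i}=a_{j,i}\sqrt{\gamma_i}$, where $\sum_{i=0}^Na_{j,i}^2\le1$ for each $j$. They form a compact set, which is convex because $\zeta^2/\gamma$ is jointly convex. Define the concave functions

$$
U_n:=\sqrt{\gamma(I_n)}+\sum_{i>n}\Big(\sum_jL_j\zeta_{j,i}-\zeta_{j_n,i}\Big),\qquad 0\le n\le N .
$$

Then

$$
\sum_n\pi_nU_n=\sum_n\pi_n\sqrt{\gamma(I_n)}+\sum_{j,i}\zeta_{j,i}b_{j,i},
$$

and the maximum over $\zeta$ is the bracket in (4). By Fact 2.2, we can fix $(\gamma,\zeta)$ with $U_n\ge\mathcal C_N$ for all $n$.

Let $e_0,\dots,e_N$ be orthonormal vectors, to be chosen below. Let $\Pi_n$ be the orthogonal projection onto the span of $e_0,\dots,e_n$. Put

$$
z:=\sum_i\sqrt{\gamma_i}\,e_i,\qquad z_n:=\sum_{i\in I_n}\sqrt{\frac{\gamma_i}{\gamma(I_n)}}\,e_i,\qquad \xi_j:=\sum_i\Big(a_{j,i}-\sum_kL_ka_{k,i}\Big)e_i,
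$$

with $z_n:=0$ if $\gamma(I_n)=0$. Then $\|z\|=1$, $\|\xi_j\|\le2$ and $\sum_jL_j\xi_j=0$.

For $n\in Q_j:=\{n<N:j_n=j\}\cup\{N\}$, put $h_{j,n}:=\Pi_n\xi_j+z_n$. We have $\|h_{j,n}\|\le3$ and

$$
\langle h_{j,n},z\rangle=\langle\xi_j,z\rangle+U_n. \tag{10}
$$

Call $n\in Q_j$ *essential* if no other $k\in Q_j$ has $I_k\subset I_n$. Along the essential indices of a worker, the left endpoints of the intervals increase. Define

$$
f_j(x):=\frac{L_j}3\max\{-\langle h_{j,k},x\rangle:\ k\in Q_j\text{ essential}\}.
$$

Assumption 2.3 holds, and (10) gives $f^*\le f(z)\le-\mathcal C_N/3$.

Let $n<N$ and $j=j_n$, and suppose that $u\perp e_i$ for all $i\ge n-\tau_n$. Choose an essential $n'\in Q_j$ with $I_{n'}\subset I_n$. Every essential $k\ge n'$ has $\langle h_{j,k},u\rangle=\langle\xi_j,u\rangle$. So the maximum at $u$ is attained at an index $k\le n'\le n$. Thus $f_j(u)$ and a subgradient at $u$ can be computed from $u$ and $e_0,\dots,e_n$.

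Now run the method. After it has named its points at time $i$, choose $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to all points named so far, including the output when $i=N$. This is possible because $d\ge2N+2$. If $i<N$, give answer $i$ as in the preceding paragraph.

All answers are correct for the final instance. Since $N$ is essential for every worker and $\hat x\perp e_N$,

$$
f(\hat x)\ge-\frac13\sum_jL_j\langle\xi_j,\hat x\rangle=0 .\qquad∎
$$

Theorems 3.6 and 4.1 together prove (3).

**Corollary 4.2.** *Under Assumption 2.3, the FPSM satisfies $\operatorname{err}(\hat x_N)\le6\cdot10^4\,\mathcal E_N$ simultaneously for all schedules and all $N$.*

Allowing the informed method to use randomness changes only the constant.

**Proposition 4.3.** *For every schedule and every $N$, the worst-case expected error of a randomized informed method, over all dimensions, is at least $\mathcal C_N/6$.*

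*Proof.* Fix $0<\kappa<\mathcal C_N/(N+1)$. Draw the orthonormal system above uniformly at random, and put

$$
f_j(x):=L_j\max\Big\{\|x\|-2,\ \frac16\max_{k\in Q_j\text{ essential}}\big(-\langle h_{j,k},x\rangle-k\kappa\big)\Big\}.
$$

By (10) and $\langle\xi_j,z\rangle+\mathcal C_N\le3$, we have $f^*\le-\mathcal C_N/6$. The first term attains the maximum when $\|x\|>4$.

Consider the run in which answer $n$ is computed with the terms $k>n$ deleted. A point $u$ named at time $i$ then depends only on the random seed and $e_0,\dots,e_{i-1}$. Conditionally on these, $\mathbb E\langle u,e_k\rangle^2\le\|u\|^2/(d-N)$ for $k\ge i$. So, with probability tending to one as $d\to\infty$, each such point with $\|u\|\le4$ has a component of norm at most $\kappa/6$ in the span of $e_i,\dots,e_N$.

With $n'$ as before and $k>n$ essential, $h_{j,k}-h_{j,n'}$ has norm at most $6$ and lies in the span of $e_{n-\tau_n},\dots,e_N$. On the event just described, no deleted term exceeds the retained maximum, so the run is a true run. Moreover, $f(\hat x)\ge-(N+1)\kappa/6$ on this event. Since $\operatorname{err}\ge0$, letting $d\to\infty$ and then $\kappa\to0$ proves the claim. ∎

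## 5 Inexact Version

Approximate subgradients were also considered in [14]. Suppose that answer $n$ comes with a number $\eta_n\ge0$, that $\|g_n\|\le L_{j_n}$, and that

$$
\langle g_n,y-u\rangle\le f_{j_n}(y)-f_{j_n}(u)+\eta_n\qquad\text{for all }y,
$$

where $u$ is the queried point. An informed method now knows all the $\eta_n$ in advance. We write $\mathcal E_N^\eta$ for the corresponding minimax error. We define $\mathcal C_N^\eta$ by adding $\sum_{n<N}\pi_n\eta_n/(L_{j_n}R)$ to the bracket in (4).

The *inexact FPSM* differs only in Step 4. If $\eta_n>p_{j_n}$, it changes nothing. Otherwise it proceeds as before, with $\psi_n-\eta_n$ in place of $\psi_n$.

**Theorem 5.1.** *Suppose that Assumption 2.3 holds. For every schedule, every error sequence and every $N$, the inexact FPSM satisfies*

$$
\operatorname{err}(\hat x_N)\le2\cdot10^4\,\mathcal C_N^\eta\le8\cdot10^4\,\mathcal E_N^\eta .
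$$

*Proof.* In Step 4(a), the new term lowers $H^+$ by $\alpha\eta_n\le\alpha p_j$. By (6), Lemma 3.2 still holds. Inequality (7) holds for $\psi_i-\eta_i$, so Lemma 3.3 is unchanged. Lemma 3.4(1) holds with $\eta_n$ added on the right, and the new term in $\mathcal C_N^\eta$ absorbs this in (9). The first inequality follows.

For the second, we adapt the proof of Theorem 4.1. Fact 2.2 now gives $U_n+\eta_n/L_{j_n}\ge\mathcal C_N^\eta$ for $n<N$, and $U_N\ge\mathcal C_N^\eta$. Call $n<N$ *rough* if $\eta_n>L_{j_n}\sqrt{\gamma(I_n)}$. Remove the rough indices from $Q_j$ before defining the essential ones, and put $h_{j,k}:=\Pi_k\xi_j+2z_k$.

Let $f_j$ be $L_j/4$ times the maximum of the affine functions

$$
-\langle h_{j,k},x\rangle\quad(\text{of index }k),\qquad -\langle\Pi_nh_{j,k},x\rangle-2\eta_n/L_j\quad(\text{of index }n).
$$

Here $k\in Q_j$ is essential, and $n<k$ is rough with $j_n=j$. A function of index $n$ depends only on $e_0,\dots,e_n$, and its slope has norm at most $4$. Since $\langle\Pi_nz_k,z\rangle\ge0$, each function is at most $-\langle\xi_j,z\rangle-\mathcal C_N^\eta$ at $z$. Hence $f^*\le-\mathcal C_N^\eta/4$.

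Let $j=j_n$ and $u\perp e_i$ for all $i\ge n-\tau_n$. Consider a function of index greater than $n$, built from $h_{j,k}$.

- If $n$ is not rough, its value at $u$ is at most $-\langle\xi_j,u\rangle$. As before, this value is attained by a function of index at most $n$.
- If $n$ is rough, its value at $u$ exceeds that of $-\langle\Pi_nh_{j,k},\cdot\rangle-2\eta_n/L_j$ by at most $2\eta_n/L_j$.

In both cases, the largest function of index at most $n$ supplies an admissible $g_n$. The value $f_j(u)$ depends only on $u$ and $e_0,\dots,e_n$. The same choice of the vectors $e_i$ gives $f(\hat x)\ge0$, and so $\mathcal E_N^\eta\ge\mathcal C_N^\eta/4$. ∎

## 6 Particular Delay Sequences

We return to exact subgradients and evaluate the bound in several settings. The following estimate is convenient.

**Lemma 6.1.** *Let $w_0,\dots,w_{N-1}\ge0$ and $A_{j,n}:=\sum_{i<n:\,j_i=j}w_i$. Let $\kappa_1,\dots,\kappa_m$ and $s_0,\dots,s_N$ be numbers with $s_N=1$. Suppose that, for each $j$,*

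1. *$A_{j,N}\le1$, and $|A_{j,n}-s_n|\le\kappa_j$ for all $n$;*
2. *the intervals $I_n$ with $j_n=j$ and $w_n>0$ are disjoint, and $\sum_{n:j_n=j}w_n^2\le\kappa_j^2$.*

*Then $\mathcal C_N\le4R\sum_jL_j\kappa_j$.*

*Proof.* Put $\kappa:=\sum_jL_j\kappa_j$. Take $\pi_n:=L_{j_n}w_n$ for $n<N$, and let $\pi_N\le\kappa$ be the remaining mass. By the Cauchy–Schwarz inequality, the first sum in (4) is at most $2\kappa$. Also

$$
|b_{j,n}|=L_j\Big|\sum_kL_kA_{k,n}-A_{j,n}\Big|\le L_j(\kappa+\kappa_j),
$$

so the second sum is at most $2\kappa$. ∎

Consider the setting of (2). Round $k$ consists of the iterations $mk,\dots,mk+m-1$. In it, each worker $j$ sends one subgradient, computed at $x_{m(k-\tau_k^j)}$, where $0\le\tau_k^j\le k$.

**Corollary 6.2.** *In this setting, let $\bar\tau^j:=\frac1K\sum_{k<K}\tau_k^j$. Then*

$$
\operatorname{err}(\hat x_{mK})\le1.2\cdot10^5\,R\sum_{j=1}^mL_j\sqrt{\frac{\bar\tau^j+1}{K}} .
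$$

*Proof.* For each $j$, divide the rounds into consecutive blocks. A block starting at round $k'$ ends at the first round $k$ with $k-\tau_k^j\ge k'$; the last block may be incomplete. In a complete block of length $l$, give the last answer of worker $j$ the weight $l/K$. Give all other answers weight zero. The weighted intervals of worker $j$ lie in distinct blocks.

In a block of length $l$, the $i$th round has delay at least $i$ for $i<l$. So the sum of $\tau_k^j+1$ over the block is at least $l^2/2$. Lemma 6.1 therefore applies with $s_n=\lfloor n/m\rfloor/K$ and $\kappa_j=\sqrt{2(\bar\tau^j+1)/K}$. Theorem 3.6 gives the result. ∎

For convergence alone, it suffices that every worker keeps answering newer points.

**Corollary 6.3.** *Suppose that Assumption 2.3 holds and that $\sup\{n-\tau_n:j_n=j\}=\infty$ for each $j$. Then $\{\hat x_N\}$ is bounded and all its cluster points solve (1). If the solution is unique, the whole sequence converges to it.*

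*Proof.* Fix $K$. For large $N$, there are $K$ consecutive blocks of iterations before $N$, starting at $0$, each containing an interval $I_n$ of every worker. Give one such answer per worker and block the weight $1/K$. Let $Ks_n$ be the number of these blocks completed before iteration $n$.

Lemma 6.1 with $\kappa_j=K^{-1/2}$ gives $\mathcal C_N\le4LR/\sqrt K$. Hence $\operatorname{err}(\hat x_N)\to0$. The outputs lie in a ball by construction, and the assertions follow from the continuity of $f$ and $T$. ∎

**Remark 6.4.** The rate depends on more than the number of rounds. Let the $L_j$ be equal and $N=mK$.

1. Suppose all workers answer the first point of each round. Taking $\gamma$ uniform on $\{0,m,\dots,mK\}$ gives $\mathcal C_N\ge LR/\sqrt{K+1}$.
2. Suppose they answer one after another with $\tau_n=0$, in any order within each round. Taking $\pi$ uniform gives $\mathcal C_N\le LR\big(1/\sqrt{mK}+1/K\big)$.

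Thus, for $K\ge m$, a method that waits for the end of each round loses a factor of order $\sqrt m$ on the second schedule. The FPSM attains the optimal order on both.

## 7 Conclusions

First, we introduced the FPSM, which uses no advance information about delays, participation or the number of iterations. Second, we proved that on every schedule it matches, up to an absolute constant, the best worst-case guarantee of a method designed for that schedule. Third, we extended this result to approximate subgradients and derived explicit rates.

The method needs $R$ and the $L_j$. It evaluates $T$ without delay, as in [14], but may do so several times per iteration. Optimality refers to guarantees that are uniform in the dimension, and our constant is too large to predict practical performance. The best constant, and the case of delayed operators $T_j$, remain open.
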